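# Subsampling for the deepest scatter matrix: exact accuracy at the normal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scatter matrix of maximal projection depth is computed in practice by a search among matrices obtained from $L$ random subsamples. The accuracy of this search is determined for $n$ normal observations in $\mathbb R^d$, with the MAD as scale and multiples of the subsample covariance matrices as candidates. When $d$ and the subsample size are fixed and $L\to\infty$, the error in shape has exact order $n^{-1/2}+L^{-1/q}$, where $q=(d-1)(d+2)/2$. It has a Weibull limit if the second term dominates. Hence subsamples of size $d+1$ can give $\sqrt n$ consistency if and only if $d\le4$. For $d=5$ the search over all of them has rate $n^{-3/7}$, and one concentration step does not improve this rate.

Now let $d$, $n/d$ and $L$ tend to infinity, with subsamples of size $d+1$ and the depth evaluated over all directions. The condition number of the estimator relative to the true covariance matrix is asymptotic to $\{(1+\sqrt y)/(1-\sqrt y)\}^2$, where $y\in(0,1)$ solves $y-1-\log y=4d^{-2}\log L$. In particular, the search over all subsamples is consistent in shape if and only if $(\log n)/d\to\infty$, although the exact deepest matrix needs only $n/d\to\infty$.

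AMS 2020 Subject Classification: Primary 62H12, 62G35; Secondary 60B20.

Key words and phrases: Scatter depth function; subsampling; elemental sets; rate of convergence; limiting distribution; condition number.

## 1 Introduction

A scatter depth ranks positive definite matrices by how well they describe the dispersion of a distribution. The projection based scatter depth, proposed by Zuo [21] and studied by Zhou and Dang [20], compares $\sqrt{u^TVu}$ with a robust scale of the data projected on $u$, for every direction $u$. Its maximizer is the projection estimator of Maronna, Stahel and Yohai [10]; see also Tyler [18]. Related depths built on halfspaces are treated by Chen, Gao and Ren [4] and Paindaveine and Van Bever [13].

The asymptotic theory of these estimators concerns the exact maximizer. In computations, however, the matrices and the directions are restricted to finite sets made from $L$ random subsamples. Zhou and Dang [20, Section 3.2.2] quote $L=200$ for $d=2$ and $L=500$ for $d=5$ as adequate. They also suspect this approximation of causing a loss of efficiency in higher dimensions.

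In this paper we ask how accurate such a search is, and whether it would match the exact estimator if *every* subsample were tried. We answer both questions for normal data and the classical choice of candidates, the rescaled covariance matrices of the subsamples (Rousseeuw and Leroy [15]). The construction of the candidates is not recorded in [20], so we make no claim about the simulations reported there.

The closest earlier work that we know is in regression. Hawkins and Olive [8] showed that resampling algorithms with a fixed number of starts are inconsistent. They also obtained the rate $L^{-1/p}$ for the best of $L$ disjoint elemental fits of $p$ coefficients; see Olive and Hawkins [12]. Lopuhaä [9] showed that reweighting does not improve the rate of a given initial estimator of location and scatter.

In regression there are about $n^p$ elemental fits for $p$ unknowns, so counting suggests no obstacle to an exhaustive search. For scatter there are about $n^{d+1}$ candidates for about $d^2/2$ unknowns. Counting then gives lower bounds, and the main work is to match them when the subsamples overlap. To our knowledge neither the resulting rates nor the high-dimensional limit has been obtained before.

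In Section 2 the estimator is defined, and a finite sample lower bound is proved for all affine equivariant candidates. Section 3 gives the exact rate and a limiting distribution in fixed dimension. It also shows that the lower bound survives one concentration step. Section 4 is devoted to growing dimension, where a single formula covers every $L\to\infty$ up to the exhaustive search. In geometric terms, this formula tells how regular the most regular simplex spanned by $n$ Gaussian points is. Section 5 contains concluding remarks.

## 2 The subsampling estimator and associated properties

### 2.1 Definition

Throughout, $X_1,\dots,X_n$ are independent with distribution $F=N(\mu,\Sigma)$ on $\mathbb R^d$, $d\ge2$. Here $\Sigma$ belongs to the set $\mathcal M$ of positive definite matrices. Let $F_n$ be the empirical distribution, and let $F_u$ and $F_{nu}$ be the images of $F$ and $F_n$ under $x\mapsto u^Tx$. For a translation invariant and scale equivariant scale $\sigma$, the outlyingness and depth of $V\in\mathcal M$ are

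$$O(V,F)=\sup_{\|u\|=1}g\Big(\frac{\sigma(F_u)}{\sqrt{u^TVu}}\Big),\qquad D(V,F)=\frac1{1+O(V,F)}.\tag{1}$$

We always assume

**(A)** $g:(0,\infty)\to[0,\infty)$ is continuous, strictly decreasing on $(0,x_0]$ and strictly increasing on $[x_0,\infty)$, for some $x_0>0$.

A maximizer of $D(\cdot,F_n)$ over $\mathcal M$ is denoted by $V_n$.

Let $k\ge d+1$. Draw $J_1,\dots,J_L$ at random without replacement from the $k$-subsets of $\{1,\dots,n\}$, independently of the data. The case $L=\binom nk$ is the *exhaustive search*. Put

$$S_J=\sum_{i\in J}(X_i-\bar X_J)(X_i-\bar X_J)^T.$$

Let $\mathcal U$ be either the whole unit sphere, or the set of unit normals to the hyperplanes through $d$ points of one of the subsamples.

The *subsampling estimator* $\hat V$ minimizes $O(V,F_n)$, with the supremum restricted to $\mathcal U$, over $\{cS_{J_l}:c>0,\ l\le L\}$. Ties go to the smallest $l$. If $\sigma(F_{nu})$ is not bounded away from $0$ and $\infty$ on $\mathcal U$, we put $\hat V=S_{J_1}$. Given the index sets, $\hat V$ is affine equivariant.

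As in [10] and [20], the error in shape is measured by a condition number. Let $\kappa(V)$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}V$, and put

$$\kappa^*=\min_{l\le L}\kappa(S_{J_l}),\qquad q=\frac{d(d+1)}2-1.$$

An estimator is *consistent in shape* if $\kappa\to1$ in probability. Further, let

$$\Delta_n=2\log\frac{\sup_{\|u\|=1}\sigma(F_{nu})/\sqrt{u^T\Sigma u}}{\inf_{\|u\|=1}\sigma(F_{nu})/\sqrt{u^T\Sigma u}}.$$

Our condition on the scale is

**(C)** $\Delta_n=O_p(\sqrt{d/n})$ as $n/d\to\infty$.

**Remark 2.1** (i) The MAD satisfies (C). Indeed, the Vapnik–Chervonenkis bound for halfspaces gives $\sup_{u,x}|F_{nu}(x)-F_u(x)|=O_p(\sqrt{d/n})$ [19]. At a normal law, a perturbation of small size $\delta$ in the Kolmogorov distance moves the median and the MAD by $O(\delta)$ standard deviations.

(ii) For $R\ge1$ put $g^*(R)=\min_{x>0}\max\{g(x),g(Rx)\}$. By (A) the minimizer is unique and $g^*$ is strictly increasing. Since $\sigma(F_u)$ is proportional to $\sqrt{u^T\Sigma u}$,

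$$\max_{c>0}D(cV,F)=1/\{1+g^*(\sqrt{\kappa(V)})\}.$$

So results on $\kappa$ are also results on the attainable population depth.

By equivariance we take $\mu=0$ and $\Sigma=I$ in all proofs. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 2.2 Some properties

We first show that the depth picks a nearly best candidate.

**Lemma 2.1** *We have $\kappa(\hat V)\ge\kappa^*$ and $\kappa(V_n)\le e^{2\Delta_n}$. Moreover:*

*(1) If $\mathcal U$ is the whole sphere, then $\kappa(\hat V)\le e^{2\Delta_n}\kappa^*$.*

*(2) Let $d,k$ be fixed and $L\to\infty$, and suppose that $\kappa^*\to1$ and $\Delta_n\to0$ in probability. Then, for either choice of $\mathcal U$,*

$$\kappa(\hat V)-1\le(1+o_p(1))(\kappa^*-1+2\Delta_n).$$

PROOF OF LEMMA 2.1. The bound $\kappa(\hat V)\ge\kappa^*$ is clear. Let $R(V)$ be the ratio of the supremum to the infimum of $\sigma(F_{nu})/\sqrt{u^TVu}$ over $\mathcal U$, and let $\kappa_{\mathcal U}(V)$ be the same ratio for $u^TVu$. The least outlyingness of a multiple of $V$ is $g^*(R(V))$, so $\hat V$ minimizes $R$ among the candidates. Since $|2\log R(V)-\log\kappa_{\mathcal U}(V)|\le\Delta_n$,

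$$\kappa_{\mathcal U}(\hat V)\le e^{2\Delta_n}\kappa^*.$$

This gives (1). Comparing $V_n$ with $I$ in the same way gives the bound for $V_n$.

Suppose that every unit vector is within distance $\delta<1/2$ of $\mathcal U$. Evaluating $u^TVu$ near the two extreme eigenvectors shows that

$$\frac{\kappa_{\mathcal U}(V)-1}{\kappa_{\mathcal U}(V)+1}\ge(1-2\delta^2)\frac{\kappa(V)-1}{\kappa(V)+1}.$$

For each fixed $m$, the sets $J_1,\dots,J_m$ are disjoint with probability tending to one, and they then supply $m$ independent uniform directions. So we may take $\delta=o_p(1)$, and (2) follows. □

The next result limits every method whose candidates are computed equivariantly from the subsamples alone. With $\nu=k-1$ and the multivariate gamma function $\Gamma_d$, define

$$a_{d,k}=\frac{\pi^{d^2/2}\,\Gamma(d\nu/2)}{d^{d\nu/2}\,\Gamma_d(\nu/2)\,\Gamma_d(d/2)}\int_{1>x_1>\dots>x_{d-1}>0}\prod_ix_i\prod_{i<j}(x_i-x_j)\,dx.\tag{2}$$

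**Theorem 2.1** *Let $T$ be an affine equivariant, almost surely positive definite statistic of $k\ge d+1$ observations from $F$. There is an absolute constant $C$ such that for all $\epsilon>0$,*

$$P\{\kappa(T)\le1+\epsilon\}\le a_{d,k}\,\epsilon^q\le\big(C\epsilon\sqrt{k/d}\big)^q.$$

*If $T$ is the covariance matrix of the $k$ observations, then $P\{\kappa(T)\le1+\epsilon\}\sim a_{d,k}\epsilon^q$ as $\epsilon\to0$.*

PROOF OF THEOREM 2.1. Let $X$ be the $k\times d$ data matrix. Let $H$ be a $k\times\nu$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)^T$. Then $T$ is a function of the standard Gaussian matrix $Y=H^TX$.

The matrix $YW^{-1/2}$ is independent of $W=Y^TY$. By equivariance, $T=W^{1/2}BW^{1/2}$ with $B$ independent of $W$. Condition on $B$ and rescale it so that $\det B=1$. Then $T$ has the same eigenvalues as $M=B^{1/2}WB^{1/2}$, whose density is

$$\frac{(\det M)^{(\nu-d-1)/2}\exp\{-\operatorname{tr}(B^{-1}M)/2\}}{2^{d\nu/2}\,\Gamma_d(\nu/2)}.$$

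Bound this density using $\operatorname{tr}(B^{-1}M)\ge d(\det M)^{1/d}$. The bound depends only on the ordered eigenvalues $\lambda_i$. Passing to them contributes the factor $\pi^{d^2/2}\prod_{i<j}(\lambda_i-\lambda_j)/\Gamma_d(d/2)$ [11, Theorem 3.2.17].

Write $\lambda_i=sz_i$ with $z_d=1$, and integrate out $s$. The probability is then at most the fraction in (2) times

$$\int_{1+\epsilon>z_1>\dots>z_{d-1}>1}\prod_iz_i^{-(d+1)/2}\prod_{i<j\le d}(z_i-z_j)\,dz.$$

The substitution $z_i=1+\epsilon x_i$ gives the first inequality. For $B=I$ the exact probability has one more factor in the integrand. It is a power of the ratio of the geometric to the arithmetic mean of the $z_i$, and it tends to one as $\epsilon\to0$.

Finally, Stirling's formula gives, uniformly in $x\ge d/2$,

$$\log\Gamma_d(x)=\{dx-d(d+1)/4\}\log x-dx+O(d^2),$$

$$\log\{d^{-dx}\Gamma(dx)\}=(dx-1/2)\log x-dx+O(\log d).$$

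The integral in (2) is at most one, so $\log a_{d,k}\le(q/2)\log(k/d)+Cq$. □

**Remark 2.2** (i) Take any rule that selects one of $L$ such candidates. By the union bound it has $\kappa-1\le x\sqrt{d/k}\,L^{-1/q}$ with probability at most $(Cx)^q$. This covers, for example, the resampling algorithm for the minimum volume ellipsoid in [15].

(ii) Selberg's integral gives $a_{2,3}=1/8$ and $a_{5,6}\approx9.5\times10^{-7}$. So for $d=5$ and $k=6$, an even chance of reaching $\kappa\le1.1$ requires more than $5\times10^{19}$ subsamples, whatever the sample size.

We shall also need some facts about overlaps. Let $\pi_j$ be the probability that two independent uniform $k$-subsets have $j$ common elements. Since $\pi_k\le1/L$, the expected number of ordered pairs $l\ne l'$ with $|J_l\cap J_{l'}|=j$ is at most $L^2\pi_j$. A given $j$-set lies in a uniform $k$-subset with probability at most $(k/n)^j$. Hence, for $\lambda\ge0$,

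$$\pi_j\le\binom kj\Big(\frac kn\Big)^j,\qquad\sum_j\pi_je^{\lambda j}\le\exp\Big\{\frac{k^2}n(e^\lambda-1)\Big\}.\tag{3}$$

## 3 Large sample behavior in fixed dimension

In this section $d$ and $k$ are fixed, $n\to\infty$, and constants may depend on $d$ and $k$.

### 3.1 Rate of convergence and limiting distribution

We say that $Z_n$ has *exact order* $r_n$ if both $Z_n/r_n$ and $r_n/Z_n$ are bounded in probability.

**Theorem 3.1** *Assume (A) and (C), let $L\to\infty$, and take either choice of $\mathcal U$. Then:*

*(1) $P\{L^{1/q}(\kappa^*-1)>x\}\to\exp(-a_{d,k}x^q)$ for every $x>0$.*

*(2) $\kappa(\hat V)-1$ has exact order $n^{-1/2}+L^{-1/q}$.*

*(3) If $L=o(n^{q/2})$, then $L^{1/q}(\kappa(\hat V)-1)$ has the Weibull limit in (1).*

Part (1) is a Poisson limit of the kind considered by Silverman and Brown [17]. What has to be shown is that good subsamples do not come in overlapping clusters.

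PROOF OF THEOREM 3.1. Put $\epsilon=xL^{-1/q}$. Let $\xi_J$ indicate that $\kappa(S_J)\le1+\epsilon$ and $\max_{i\in J}\|X_i\|\le\log n$, and let $p=E\xi_J$. The probability that $\|X_1\|>\log n$ decreases faster than every power of $n$. So the truncation does not affect the limit, and $Lp\to a_{d,k}x^q$ by Theorem 2.1.

Let $J=\{1,\dots,k\}$, $1\le j<k$ and $m=k-j$. We claim that

$$P(\xi_J=1\mid X_1,\dots,X_j)\le(\log n)^C\epsilon^{\min(md/2,\,q)}.\tag{4}$$

By conditioning on further points we may assume $m\le d+1$.

First we bound a volume. For every symmetric matrix $M$ and every $\delta>0$,

$$\operatorname{vol}\{Z\in\mathbb R^{m\times d}:\|Z^TZ-M\|\le2\delta\}\le C\delta^{md/2}.\tag{5}$$

Indeed, for $m\ge d$ the map $Z\mapsto A=Z^TZ$ carries Lebesgue measure to $c(\det A)^{(m-d-1)/2}dA$ on $\mathcal M$ [11]. This proves (5) for $m=d+1$. For smaller $m$, append $d+1-m$ arbitrary rows of norm at most $\sqrt\delta$. Then apply the case $m=d+1$ with $C\delta$ in place of $\delta$, and divide by the volume $c\delta^{d(d+1-m)/2}$ of the appended rows.

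Now $S_J=S_{\{1,\dots,j\}}+Z^TZ$. The rows of $Z$ are $\sqrt{(i-1)/i}\,(X_i-\bar X_{\{1,\dots,i-1\}})$ for $j<i\le k$, and the conditional density of $Z$ is bounded by a constant. Put

$$\delta=\epsilon k\log^2n,\qquad M=\lambda_{\max}(S_{\{1,\dots,j\}})I-S_{\{1,\dots,j\}}\ge0.$$

If $\xi_J=1$, then $\lambda_{\max}(S_J)\le k\log^2n$ and $\|S_J-\lambda_{\max}(S_J)I\|\le\delta$. Hence

$$\|Z^TZ-M-r\delta I\|\le2\delta\quad\text{for some integer }0\le r\le1/\epsilon.$$

For this $r$ we have $Z^TZ\ge(r-2)\delta I$. There are three cases.

- If $m<d$, then $Z^TZ$ is singular, so $r\le2$. By (5) the possible $Z$ have volume at most $C\delta^{md/2}$.
- If $m=d$, the density $c(\det A)^{-1/2}$ shows that each $r\ge3$ contributes at most $C\delta^{d^2/2}(r-2)^{-d/2}$. Using (5) for $r\le2$, the total is at most $C\delta^{d^2/2}\log n$.
- If $m=d+1$, then (5) bounds the total by $C\delta^{q+1}/\epsilon$.

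This proves (4).

Given the index sets, $\xi_J$ is independent of the family of all $\xi_{J'}$ with $J'$ disjoint from $J$. We apply Theorem 1 of Arratia, Goldstein and Gordon [2]. It bounds $|P(\sum_l\xi_{J_l}=0)-e^{-Lp}|$ by the sum of $p^2$ over all intersecting pairs plus the sum of $E\xi_J\xi_{J'}$ over distinct intersecting pairs. Average this bound over the index sets. By (3) and (4) the result is at most

$$Lp^2+\frac{CL^2p^2}n+(\log n)^C\sum_{j=1}^{k-1}n^{-j}L^{\{1-(k-j)d/(2q)\}_+}.$$

Since $L\le n^k$, the $j$th term of the sum is at most the larger of $n^{-j}$ and $n^{(k-j)\{1-kd/(2q)\}}$. Both exponents are negative, because $kd\ge d(d+1)>2q$. Part (1) follows.

Lemma 2.1 now gives (3), the upper bound in (2), and the lower bound of order $L^{-1/q}$. For the lower bound of order $n^{-1/2}$, condition on the index sets and apply Theorem 2.1 to $T=\hat V$, viewed as a statistic of $n$ observations. □

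**Corollary 3.1** *Under (A) and (C), the exhaustive search has error of exact order $n^{-\min(1/2,\,k/q)}$. Some choice of $L$ makes $\hat V$ $\sqrt n$ consistent in shape if and only if $k\ge(d-1)(d+2)/4$. For $k=d+1$ this means $d\le4$.*

For $k=d+1$ and $d=5,6,10$, the best possible rates are therefore $n^{-3/7}$, $n^{-7/20}$ and $n^{-11/54}$.

### 3.2 The effect of a concentration step

Candidates are often refined with the help of the other observations, as in Rousseeuw and Van Driessen [16]. Let $V_J$ be the covariance matrix of those observations for which $(X_i-\bar X_J)^TS_J^{-1}(X_i-\bar X_J)$ is at most its sample median. Theorem 2.1 with subsample size $k$ does not apply to $V_J$. A local expansion as in [9] does not suffice either, since a poor start might by chance be mapped to a good matrix.

**Theorem 3.2** *If $L^{1/q}=o(\sqrt n/\log n)$, then there is $C=C(d,k)$ such that for all $x>0$,*

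$$\limsup_{n\to\infty}P\Big\{\min_{l\le L}\kappa(V_{J_l})\le1+xL^{-1/q}\Big\}\le Cx^q.$$

*In particular, if $k=d+1$ and $d\ge5$, no selection among the $V_J$ is $\sqrt n$ consistent in shape.*

PROOF OF THEOREM 3.2. Let $\mathcal Q$ be the compact set of polynomials $Q(z)=z^TAz+b^Tz+b_0$ with

$$A\ge0,\qquad\|A\|_F^2+\|b\|^2=1,\qquad P\{Q(X_1)\le0\}=1/2.$$

Let $\mu(Q)$ and $\Omega(Q)$ be the mean and covariance matrix of $X_1$ given $Q(X_1)\le0$. They are continuous in $Q$, and $\Omega(Q)$ is positive definite. Let $Q_J\in\mathcal Q$ have $(A,b)$ proportional to $(S_J^{-1},-2S_J^{-1}\bar X_J)$.

Empirical moments of order at most two over ellipsoids are uniformly within $O_p(n^{-1/2})$ of their expectations [19]. The ellipsoid that defines $V_J$ and the set $\{Q_J\le0\}$ are nested, so they differ by a set of probability $O_p(n^{-1/2})$. Therefore

$$\max_J\|V_J-\Omega(Q_J)\|=O_p(n^{-1/2}\log n).$$

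By the union bound, it remains to prove that

$$P\{\kappa(\Omega(Q_J))\le1+\epsilon\}\le C\epsilon^q.\tag{6}$$

By compactness we may restrict $Q_J$ to a small neighborhood $\mathcal N$ of some $Q_0$ for which $\Omega(Q_0)$ is a multiple of $I$.

The mean $\mu(Q_0)$ is interior to the convex set $\{Q_0\le0\}$. Apply the divergence theorem on this set to $z-\mu(Q_0)$ times the normal density. The boundary term is positive, so $\operatorname{tr}\Omega(Q_0)<d$. The set is therefore not invariant under translation in any direction, since the variance in such a direction would be one. Thus $\{Q_0=0\}$ is an ellipsoid or an elliptic paraboloid. In particular $\operatorname{tr}A\ge c$ on $\mathcal N$.

The pair $(A,b)$ of $Q_J$ lies on a sphere of dimension $q+d$. Since $S_J$ is Wishart and independent of $\bar X_J$, its density there is proportional to

$$(\operatorname{tr}A^{-1})^{-d\nu/2}(\det A)^{-(\nu+d+3)/2}\exp(-k\|A^{-1}b\|^2/8).$$

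This is bounded near an ellipsoid. It is also bounded near a paraboloid, where $\|A^{-1}b\|\ge c/\lambda_{\min}(A)$.

Now let $Q_1,Q_2\in\mathcal N$ satisfy $\kappa(\Omega(Q_i))\le1+\epsilon$ and $\|\mu(Q_1)-\mu(Q_2)\|\le\epsilon$. We show that the distance $\delta$ between their coefficient vectors is $O(\epsilon)$.

Write $\Omega(Q_i)=s_iI+O(\epsilon)$, and let $E_i$ denote expectation given $Q_i\le0$. The set $\{Q_1\le0\}$ minimizes the integral of $Q_1$, so $E_1Q_1\le E_2Q_1$. This gives $s_1-s_2\le C\epsilon$, and by symmetry $|s_1-s_2|\le C\epsilon$. So the moments of order at most two under $E_1$ and $E_2$ differ by $O(\epsilon)$, and

$$2E\big[\,|Q_1-Q_2|\,;\ Q_1Q_2<0\big]=(E_2-E_1)(Q_1-Q_2)\le C\epsilon\delta.\tag{7}$$

The $(A,b)$ parts of $Q_1-Q_2$ and $Q_1+Q_2$ are orthogonal. Hence $(Q_1-Q_2)/\delta$ stays away from the multiples of $Q_0$. These multiples are the only polynomials of degree at most two that vanish on an open piece of $\{Q_0=0\}$. By compactness, $|Q_1-Q_2|\ge c\delta$ on some ball of radius $c$ centered in a fixed bounded piece of that surface.

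The gradient of $Q_0$ does not vanish on the surface. So, if $\mathcal N$ is small, the part of this ball where $Q_1Q_2<0$ has volume at least $c\delta$. The left side of (7) is thus at least $c\delta^2$, and $\delta\le C\epsilon$.

The possible means are covered by $O(\epsilon^{-d})$ sets of diameter $\epsilon$. By what we have shown, each contributes $O(\epsilon^{q+d})$ to the probability in (6). This proves (6). □

## 4 Behavior in growing dimension

In this section $k=d+1$ and $d\to\infty$. For $0<y<1$ put

$$K(y)=\Big(\frac{1+\sqrt y}{1-\sqrt y}\Big)^2,\qquad h(y)=\frac{y-1-\log y}4.$$

The function $h$ decreases from $\infty$ to $0$.

### 4.1 The limit of the condition number

**Theorem 4.1** *Let $k=d+1$, and let $d$, $n/d$ and $L$ tend to infinity, with $L\le\binom n{d+1}$. Define $y\in(0,1)$ by $h(y)=d^{-2}\log L$. Then*

$$\kappa^*/K(y)\to1\quad\text{in probability}.$$

*If (A) and (C) hold and $\mathcal U$ is the whole sphere, the same is true of $\kappa(\hat V)$.*

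Since $h(y)\sim(1-y)^2/8$ as $y\to1$, and $\log\binom n{d+1}\sim d\log(n/d)$, we obtain the following.

**Corollary 4.1** *Under all the conditions of Theorem 4.1:*

*(1) $\hat V$ is consistent in shape if and only if $d^{-2}\log L\to\infty$. For the exhaustive search this means $(\log n)/d\to\infty$.*

*(2) If $\log L=o(d^2)$, then $\kappa(\hat V)=(2+o_p(1))\,d^2/\log L$. For the exhaustive search with $\log n=o(d)$,*

$$\kappa(\hat V)=(2+o_p(1))\frac d{\log(n/d)}.$$

**Remark 4.1** (i) Under the same conditions $\kappa(V_n)\to1$, by Lemma 2.1. In case (2), if $g(0+)=g(\infty)=\infty$ as in [20], the population depth of $\hat V$ tends to zero.

(ii) For fixed $y$, the number $K(y)$ is the familiar limit of $\kappa$ for the covariance matrix of $d/y$ normal observations. So $d/y$ may be read as the effective sample size of the search. When $\log L=o(d^2)$, it equals $d+(1+o(1))\sqrt{8\log L}$.

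### 4.2 Preliminary results

We use the following standard facts [1, 5, 6].

- A 1-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $Ee^{s(\varphi-E\varphi)}\le e^{s^2/2}$.
- A 1-Lipschitz function on $SO(d)$, with the Frobenius norm and Haar measure, deviates from its mean by more than $s$ with probability at most $2e^{-cds^2}$.
- For $m\le d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt m+s$ of $\sqrt d$, except with probability $2e^{-s^2/2}$.
- The sum of a 1-Lipschitz function over the singular values of such a matrix is $\sqrt m$-Lipschitz in the matrix.

Let $Y$ be a $d\times d$ standard Gaussian matrix and $W=YY^T$. Let $W_m$ be the leading $m\times m$ block of $W$. Its density is proportional to $(\det W_m)^{(d-m-1)/2}e^{-\operatorname{tr}W_m/2}$. We have $E\operatorname{tr}W_m^{-1}=m/(d-m-1)$ for $m\le d-2$ [11], and $1/\lambda_{\min}(W)=O_p(d)$ [6]. With $Y=H^TX_J$, where $X_J$ is the data matrix of the subsample, $W$ and $S_J$ have the same eigenvalues.

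The first lemma concerns a single subsample. Part (3) is a Coulomb gas calculation of the kind made for rectangular matrices by Pérez Castillo, Katzav and Vivo [14].

**Lemma 4.1** *(1) $P\{\lambda_{\min}(W)\ge t\}\le e^{-td/2}$ for all $t>0$.*

*(2) For $0<\epsilon<4$ and large $d$, $P\{\lambda_{\max}(W)\le(4-\epsilon)d\}\le e^{-c(\epsilon)d^2}$.*

*(3) Fix $z\in(0,1)$ and put $\theta=\sqrt z$. The event $\kappa(W)\le K(z)$ has probability $\exp\{-d^2h(z)+o(d^2)\}$. So does the smaller event that all eigenvalues of $W/d$ lie in $[(1-\theta)^2,(1+\theta)^2]$.*

PROOF OF LEMMA 4.1. The density of $W$ at $M+tI$ is at most $e^{-td/2}$ times its density at $M$. This gives (1).

For (2), let $s_i$ be the singular values of $Y$. The function $\sum_i(s_i/\sqrt d-\sqrt{4-\epsilon})_+$ is 1-Lipschitz in $Y$, and its mean is at least $cd$ by the Marchenko–Pastur law. So it vanishes with probability at most $e^{-c^2d^2/2}$.

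For (3), the eigenvalues of $W/d$ have density

$$Z_d^{-1}\prod_ix_i^{-1/2}e^{-dx_i/2}\prod_{i<j}|x_i-x_j|,\qquad Z_d=\Big(\frac2d\Big)^{d^2/2}\prod_{j=1}^d\frac{\Gamma(1+j/2)\Gamma(j/2)}{\Gamma(3/2)},$$

and $d^{-2}\log Z_d\to-3/4$. On an interval $[a,b]\subset(0,\infty)$ the factor $\prod x_i^{-1/2}$ is $e^{O(d)}$. We apply the standard limit for the free energy of a log-gas with a continuous potential on an interval ([3]; see also [1, Section 2.6]). It shows that $-d^{-2}\log P\{\text{all }x_i\in[a,b]\}$ tends to

$$\min_\omega\Big\{\frac12\int x\,d\omega(x)-\frac12\iint\log|x-x'|\,d\omega(x)\,d\omega(x')\Big\}-\frac34,\tag{8}$$

where $\omega$ runs over the probability measures on $[a,b]$.

Put $\rho=(b+a)/(b-a)$ and $v=(b-a)/4$. Write $x=2v(\rho+\cos\phi)$ with $0\le\phi\le\pi$, and let $c_m=\int\cos m\phi\,d\omega$. Since

$$\log|x-x'|=\log v-\sum_{m\ge1}\frac2m\cos m\phi\cos m\phi',$$

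the expression in braces equals $\rho v+vc_1-\frac12\log v+\sum_mc_m^2/m$. For $v\le1$ it is minimized by the density $(1-v\cos\phi)/\pi$. Then (8) equals

$$\psi(v)=\rho v-\frac{v^2}4-\frac12\log v-\frac34.$$

If $b/a=K(z)$, then $\rho=(\theta+\theta^{-1})/2$. The minimum of $\psi$ on $(0,1]$ is then $\psi(\theta)=h(z)$, and $v=\theta$ corresponds to $[a,b]=[(1-\theta)^2,(1+\theta)^2]$. This proves the claim for the smaller event. For $v>1$, part (1) gives an exponent of at least $a/2\ge\rho-1=\psi(1)$. So every interval with $b/a=K(z)$ has exponent at least $h(z)$.

Finally, $\kappa(W)$ is independent of $\operatorname{tr}W$, so we may restrict to $d^2/2\le\operatorname{tr}W\le2d^2$. Let $z'\in(z,1)$. The event $\kappa(W)\le K(z)$ then places the spectrum of $W/d$ in one of finitely many fixed intervals with $b/a=K(z')$. Let $z'\downarrow z$. □

To produce a good subsample we use the second moment method with weights. The weights will be truncated likelihood ratios of a "planted" law, under which the subsample is good. This device is standard for random combinatorial structures, and the work lies in choosing the planted law.

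**Lemma 4.2** *Let $f\ge0$ be a bounded symmetric function of $k$ points with $0<Ef\le1$, and put $b_j=E[\{E(f\mid X_1,\dots,X_j)\}^2]$. Suppose that*

$$Ef\to1,\qquad b_k/L\to0,\qquad\limsup\sum_{j=0}^{k-1}\pi_jb_j\le1.$$

*Then, with probability tending to one, $f(X_{J_l})>0$ for some $l\le L$.*

PROOF OF LEMMA 4.2. The sum $Z=\sum_lf(X_{J_l})$ has $EZ=L\,Ef$ and $EZ^2\le Lb_k+L^2\sum_{j<k}\pi_jb_j$. Apply $P(Z>0)\ge(EZ)^2/EZ^2$. □

When $\log L=o(d^2)$, the planted law will be that of $W+tI$. The density of $W_m+tI$ relative to that of $W_m$ is

$$\ell_m(M)=e^{tm/2}\det(I-tM^{-1})^{(d-m-1)/2}\,\mathbf 1\{M>tI\}.$$

**Lemma 4.3** *Let $t>0$.*

*(1) For $m\le d-1$, $\ell_m\le e^{tm/2}$.*

*(2) For $m\le d/4$ and large $d$, $E\ell_m(W_m)^2\le\exp\{Cm(1+t^2)/d\}$, with $C$ absolute.*

*(3) If $td\to\infty$, then $\log\ell_d(W+tI)=(1+o_p(1))\,td/2$.*

PROOF OF LEMMA 4.3. Part (1) is clear. For (2), put $r=(d-m-1)/2$. A change of measure gives

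$$E\ell_m(W_m)^2=E\ell_m(W_m+tI)=e^{tm/2}E\det(I+tW_m^{-1})^{-r}.$$

Let $\Phi=\sum_i\min\{1/\lambda_i(W_m),16/d\}$. Then

$$\log\det(I+tW_m^{-1})\ge t\Phi-Cmt^2/d^2,$$

and $\Phi$ is $C\sqrt m\,d^{-3/2}$-Lipschitz in $Y$.

We have $P\{\lambda_{\min}(W_m)<d/16\}\le2e^{-d/32}$. Also $E(\operatorname{tr}W_m^{-1})^2\le1$, because each diagonal entry of $W_m^{-1}$ is the reciprocal of a $\chi^2_{d-m+1}$ variable. By the Cauchy–Schwarz inequality, $E\Phi\ge m/(2r)-Ce^{-d/64}$. Gaussian concentration now gives

$$\log E\ell_m(W_m)^2\le\frac{tm}2-rtE\Phi+\frac{Cmt^2}d\le Ctde^{-d/64}+\frac{Cmt^2}d,$$

which proves (2).

For (3), note that $\log\ell_d(W+tI)=td/2+\frac12\log\det(I+tW^{-1})$. By interlacing, for each fixed integer $s\ge2$,

$$0\le\log\det(I+tW^{-1})\le t\operatorname{tr}W_{d-s}^{-1}+s\log\{1+t/\lambda_{\min}(W)\}.$$

The first term has mean at most $td/(s-1)$, and the second is $o_p(td)$. Since $s$ is arbitrary, (3) follows. □

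### 4.3 Proof of Theorem 4.1

By Lemma 2.1 it suffices to treat $\kappa^*$. Passing to subsequences, we may assume that $d^{-2}\log L\to\alpha\in[0,\infty]$.

**Case 1: $\alpha=0$.** Here $K(y)\sim2d^2/\log L$. Fix a small $\epsilon>0$. By Lemma 4.1(1), (2) and the union bound, with probability tending to one every candidate has

$$\lambda_{\max}>(4-\epsilon)d,\qquad\lambda_{\min}<2(1+\epsilon)d^{-1}\log L.$$

This is the required lower bound.

For the upper bound put $t=2(1-\epsilon)d^{-1}\log L$. Then $td\to\infty$ and $t=o(d)$. Since $L\le(en/k)^k$ and $n/k\to\infty$, eventually

$$e^{t/2}\le(n/k)^{1-\epsilon/2}.\tag{9}$$

Define

$$f=\ell_d(W)\,\mathbf 1\{\lambda_{\max}(W)\le(4+\epsilon)d,\ \ell_d(W)\le L^{1-\epsilon/2}\}.$$

This depends only on the eigenvalues of $S_J$, so it is symmetric in the $k$ points and does not depend on the choice of $H$. Its mean is the probability that $W+tI$ meets the two restrictions, which tends to one by Lemma 4.3(3). Also $b_j\le L^{1-\epsilon/2}$ for every $j$, so $b_k/L\to0$.

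Let $1\le j\le d-1$. Choose $H$ so that its first $j$ columns span the projections of the first $j$ coordinate vectors on $(1,\dots,1)^\perp$. Then $X_1,\dots,X_j$ are functions of the first $j$ rows of $Y$ and of $\bar X_J$, which is independent of $Y$. By rotation invariance, the conditional expectation of $\ell_d(W)$ given these rows depends only on $W_j$. It therefore equals $\ell_j(W_j)$, and Jensen's inequality gives

$$b_j\le E\ell_j(W_j)^2\le e^{tj/2}.$$

We split $\sum_{j<k}\pi_jb_j$ into three parts.

*The term $j=d$.* We have $\pi_d\le kn/\binom nk$. Thus $\pi_db_d\le kn\binom nk^{-\epsilon/2}\to0$.

*The terms $d/4<j<d$.* By (3) and (9), their sum is at most $2^k(k/n)^{\epsilon d/8}\to0$.

*The terms $0\le j\le d/4$.* By Lemma 4.3, $b_j\le e^{\lambda j}$ with $\lambda=\min\{t/2,\ C(1+t^2)/d\}$. By (3) it suffices to show that $k^2(e^\lambda-1)/n\to0$. If $t\le\sqrt d$, this quantity is at most $C(1+t^2)k/n$, which tends to zero because $t\le2\log(n/k)$. If $t>\sqrt d$, then (9) bounds it by $k(k/n)^{\epsilon/2}\le ke^{-\epsilon\sqrt d/4}\to0$.

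Lemma 4.2 now provides, with probability tending to one, a candidate with $\lambda_{\min}>t$ and $\lambda_{\max}\le(4+\epsilon)d$. Since $\epsilon$ is arbitrary, Case 1 is proved.

**Case 2: $0<\alpha\le\infty$.** Here $y\to y_0\in[0,1)$, and we put $K(0)=1$. If $0<z<y_0$, then $h(z)>\alpha$. Lemma 4.1(3) and the union bound show that $P\{\kappa^*\le K(z)\}\to0$. This is the lower bound.

For the upper bound fix $z\in(y_0,1)$ and put $\theta=\sqrt z$. Choose $\beta$ and $\epsilon>0$ with

$$h(z)<\beta<\beta+\epsilon<\alpha.$$

*The planted law.* Cut $[(1-\theta)\sqrt d,(1+\theta)\sqrt d]^d$ into at most $(2d)^d$ cells of Euclidean diameter at most one. By Lemma 4.1(3), for large $d$ one of these cells contains the vector of ordered singular values of $Y$ with probability at least $e^{-\beta d^2}$.

Let $X^0$ be a $k\times d$ standard Gaussian matrix conditioned on the singular values of $H^TX^0$ lying in that cell. Fix a small $\eta>0$, put $\tau=\sqrt{1-\eta^2}$, and set

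$$X^*=\tau X^0+\eta G,$$

where $G$ is an independent standard Gaussian matrix. The rows of $X^*$ are exchangeable. Let $f_j$ be the density of its first $j$ rows relative to the standard Gaussian law. The step from $X^0$ to $X^*$ preserves that law, so $f_k\le e^{\beta d^2}$.

*The mean of $\log f_j$.* Let $D_j$ be the mean of $\log f_j$ under the law of $X^*$, and let $D_0=0$. The increment $D_j-D_{j-1}$ is the expected relative entropy, with respect to $N(0,I)$, of one row given $j-1$ others. By exchangeability and convexity these increments are nondecreasing; this is the argument for Han's inequality [7]. Hence

$$D_j\le\frac jkD_k\le\beta jd.\tag{10}$$

*Concentration of $\log f_j$.* We can write $X^*=\tau HU\Lambda V+N$ with $U,\Lambda,V,N$ independent. Here $U$ and $V$ are Haar orthogonal matrices, and $\Lambda$ is diagonal with its diagonal in the chosen cell. The columns of $N$ are independent centered normal vectors with a common covariance matrix between $\eta^2I$ and $I$.

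Let $\varphi$ be 1-Lipschitz in the Frobenius norm and invariant under right multiplication by orthogonal matrices. By this invariance, the law of $\varphi(X^*)$ does not change if we drop $V$ and take $U$ Haar on $SO(d)$. Replacing $\Lambda$ by a fixed point of the cell changes $\varphi$ by at most one. The resulting function is $2\sqrt d$-Lipschitz in $U$ and 1-Lipschitz in $N$. Therefore

$$P\{|\varphi(X^*)-E\varphi(X^*)|>s\}\le Ce^{-cs^2},\tag{11}$$

with absolute constants.

The first $j$ rows of $X^*$ have the form $A+N'$, where $\|A\|_F\le2\sqrt{jd}$. The columns of $N'$ have a covariance matrix $\Xi$ with $\eta^2I\le\Xi\le I$. Thus

$$\log f_j(x)=\text{const}-\tfrac12R(x)^2+\Psi(x),$$

where

$$R(x)=\|(\Xi^{-1}-I)^{1/2}x\|_F,\qquad\Psi(x)=\log E\exp\operatorname{tr}\big(A^T\Xi^{-1}x-\tfrac12A^T\Xi^{-1}A\big).$$

Both functions are right invariant. The function $\Psi$ is $2\eta^{-2}\sqrt{jd}$-Lipschitz, and $R$ is $\eta^{-1}$-Lipschitz.

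Under the law of $X^*$, put $\bar R=(ER^2)^{1/2}$. Then $\bar R\le3\sqrt{jd}/\eta$, and $\bar R-ER\le C/\eta$ by (11). Moreover $\bar R^2-R^2\le2\bar R(\bar R-R)$. Apply (11) to $\Psi$ and to $R$, and use (10). Under the law of $X^*$ this gives

$$P\{\log f_j>(\beta+\epsilon)jd\}\le Ce^{-c'jd},\qquad c'=c'(\epsilon,\eta)>0.\tag{12}$$

*The second moment.* Let $\mathcal G$ be the set of $k\times d$ matrices $x$ with the following two properties.

- For every $j\ge1$, each set of $j$ rows of $x$ satisfies $\log f_j\le(\beta+\epsilon)jd$.
- The singular values of $H^Tx/\sqrt d$ lie in $[\tau(1-\theta)-3\eta,\ 1+\theta+3\eta]$.

We have $\sum_{j\ge1}k^je^{-c'jd}\to0$ and $P(\|H^TG\|\le3\sqrt d)\to1$. So (12) gives $P(X^*\in\mathcal G)\to1$.

Take $f=f_k\mathbf 1_{\mathcal G}$ in Lemma 4.2. Then $Ef\to1$ and $b_k\le e^{\beta d^2}=o(L)$. The conditional expectation of $f$ given $j$ rows is at most $f_j$, and it vanishes where $\log f_j>(\beta+\epsilon)jd$. Hence $b_j\le e^{(\beta+\epsilon)jd}$.

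Since $L\le n^k$, we have $\liminf(\log n)/d\ge\alpha>\beta+\epsilon$. By (3),

$$\sum_{j=1}^{k-1}\pi_jb_j\le\sum_{j\ge1}\Big(\frac{k^2e^{(\beta+\epsilon)d}}n\Big)^j\to0.$$

Also $\pi_0b_0\le1$. So, with probability tending to one, some subsample lies in $\mathcal G$, and then

$$\kappa^*\le\Big(\frac{1+\theta+3\eta}{\tau(1-\theta)-3\eta}\Big)^2.$$

Let $\eta\downarrow0$ and then $z\downarrow y_0$. □

## 5 Concluding Remarks

At the normal model, a search among subsample covariance matrices gives an estimator whose behavior can differ sharply from that of the deepest scatter matrix. With subsamples of size $d+1$, the $\sqrt n$ rate is lost from dimension five on, however many subsamples are drawn. In growing dimension, consistency requires a sample size that is superexponential in $d$.

In fixed dimension the loss comes from the finite set of matrices and not from the finite set of directions. Suppose that the subsample directions are kept but $V$ ranges over all of $\mathcal M$. The shape is then found from the convex problem of minimizing $r$ subject to

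$$\sigma^2(F_{nu})\le u^TVu\le r\,\sigma^2(F_{nu}),\qquad u\in\mathcal U.$$

Under (C), the proof of Lemma 2.1 shows that its solutions are $\sqrt n$ consistent in shape whenever $L\to\infty$, however slowly.

Some cases are not covered. All our results assume normal data. The upper bound for $\hat V$ in Theorem 4.1 uses all directions, although the lower bound holds for every selection rule. Refined candidates are treated only for one concentration step in fixed dimension, and only through a lower bound.
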